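# One Markov Logic Network Decides When Two Posteriors Always Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Logic Networks (MLNs) assign a posterior probability to each missing fact of a knowledge graph. Zhang et al. (2020) state that two missing facts have the same posterior in every MLN exactly when an automorphism of the knowledge graph maps one to the other. However, their separating MLN is built from the graph itself, and we show that their condition is not necessary. In this paper, we find the exact condition and prove that a single MLN detects it on all knowledge graphs over a given vocabulary. For knowledge graphs that record only true unary and binary facts, four variables per formula suffice.

## 1 Introduction

A knowledge graph records some facts about a set of entities and leaves the others unknown. An MLN (Richardson & Domingos, 2006) uses weighted logic formulae to give each unknown fact a posterior probability.

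Graph neural networks (GNNs) can approximate these posteriors, but they force certain facts to receive the same prediction. To decide when this is harmless, Zhang et al. (2020) state the following theorem. Two latent variables $r(c_1,\dots,c_d)$ and $r(c_1',\dots,c_d')$ have equal posteriors in every MLN if and only if an automorphism of the knowledge graph maps the first tuple to the second. Their separating formula depends on the graph and may have one variable per entity. Their argument therefore says nothing about a rule set that is fixed before the data are seen.

In this paper, we correct the theorem and remove its dependence on the graph. Our results are as follows.

- *Exact criterion:* Posteriors always agree exactly when the two facts have the same *deck* of completions. This differs from the automorphism criterion already on three entities.
- *One network for all graphs:* A single MLN with unit weights separates every pair of facts that any MLN separates, in knowledge graphs of every size.
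- *Few variables:* If only true facts of arity at most two are recorded, a single MLN with four variables per formula does the same.

## 2 Related Work

**Symmetry in Markov Logic Networks.** The fact that automorphisms preserve marginals underlies lifted inference (Niepert, 2012; Bui et al., 2013). The converse stated by Zhang et al. (2020) is the closest work to ours. We know of no earlier correction of it, and of no version with a fixed MLN. Our counterexample is an instance of pseudo-similarity (Harary & Palmer, 1966), and the word "deck" comes from graph reconstruction.

**Graph invariants.** Homomorphism counts determine a finite structure when the patterns may grow with it (Lovász, 1967). No fixed dimension of the Weisfeiler–Leman test does so (Cai et al., 1992), and neither do invariant polynomials of bounded degree (Grochow & Urisman, 2026). Markström (2014) conjectured the same failure for partition functions with a fixed number of spins. Our auxiliary Proposition 4 is a statement of this kind for directed graphs. Our main results show that a fixed model succeeds when it may use latent relations.

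**First-order model counting.** We use the signed Skolemization of Van den Broeck et al. (2014). We also remove equality and impose cardinalities by extracting coefficients, as in Beame et al. (2015) and Kuželka (2021). Beame et al. further encode counting machines with few variables. Their encoding enlarges the domain, which a given knowledge graph does not allow.

**Counting complexity.** Our main tools are isolation (Valiant & Vazirani, 1986) and modulus amplification (Toda, 1991; Beigel & Tarui, 1994). We combine them with random hitting sets (Heintz & Schnorr, 1980) and small-bias sample spaces (Alon et al., 1992) to construct complete invariants that a posterior can express.

## 3 Preliminary

**Knowledge Graph.** Fix a finite vocabulary $\mathcal R$ of predicates with arities between $1$ and $a$, where $a\ge2$. A knowledge graph $\mathcal K$ has entities $[n]=\{0,\dots,n-1\}$ and assigns observed truth values to some of its $m$ ground atoms. The other atoms are *latent*. An automorphism is a permutation of the entities that preserves the observations.

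A *world* $\omega$ is a set of true atoms. We also read it as a string in $\{0,1\}^m$, ordering atoms by predicate and then lexicographically. A *completion* is a world that agrees with the observations. We write $\Omega$ for the set of completions and $T$ for the set of atoms observed to be true.

**Markov Logic Networks.** An MLN is a finite list of formulae $f_i$ with real weights $w_i$. The formulae contain no quantifiers, equality signs or entity names. They may use *auxiliary* predicates outside $\mathcal R$, all of whose atoms are latent. For an interpretation $\eta$ of these predicates, let $N_i(\omega,\eta)$ count the assignments of entities to variables that satisfy $f_i$. The posterior probability of a completion is proportional to
$$W(\omega)=\sum_\eta\exp\Big(\sum_i w_iN_i(\omega,\eta)\Big).$$
Isomorphic worlds have the same weight.

**Difference between two posteriors.** For latent atoms $X,X'$ of $\mathcal K$ and a function $g$ on worlds, put
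$$\Delta(g)=\sum_{\omega\in\Omega}(\omega_X-\omega_{X'})\,g(\omega),\qquad \bar g(\omega)=\sum_{\pi\in S_n}g(\pi\omega).$$
Then $X$ and $X'$ have the same posterior if and only if $\Delta(W)=0$. Note that $\Delta$ vanishes on constants.

## 4 Expressive Power of a Single MLN

### 4.1 Arbitrary knowledge graphs

We begin with an example on which the automorphism criterion fails.

**Example.** Take entities $A,B,C$ and the four true facts
$$\mathtt F(A,B),\quad \mathtt F(B,C),\quad \mathtt F(C,A),\quad \mathtt S(B).$$

- An automorphism must fix $B$ and preserve the directed triangle, so it is the identity.
- The rotation $A\to B\to C\to A$ maps $T\cup\{\mathtt S(A)\}$ to $T\cup\{\mathtt S(C)\}$. It therefore maps the completions containing $\mathtt S(A)$ bijectively to those containing $\mathtt S(C)$, preserving weights. Hence these two atoms have the same posterior in every MLN.

The example survives if the other $\mathtt F$-atoms are observed to be false, or if groundings must be injective. The proof of Zhang et al. argues that the two atoms are distinguishable as nodes of the ground network, which does not force their marginals to differ. Allowing entity names in formulae would not rescue their statement, since automorphic atoms could then be separated.

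**Definition 4.1.** The *deck* of a latent atom is the multiset of isomorphism types of the completions that contain it.

**Theorem 1.** *For every vocabulary $\mathcal R$ there is an MLN $\mathcal U$, with all weights equal to $1$, such that the following are equivalent for every knowledge graph over $\mathcal R$ and all latent atoms $X,X'$:*

- *(a) $X$ and $X'$ have the same deck;*
- *(b) they have the same posterior in every MLN;*
- *(c) they have the same posterior in every MLN without auxiliary predicates;*
- *(d) they have the same posterior in $\mathcal U$.*

The proof is in Appendix C. The difficult implication is (d)$\Rightarrow$(a). A fixed MLN has only polynomially many count vectors $(N_i)$, while a deck can contain exponentially many types. Moreover, a formula cannot tell whether an atom was observed.

### 4.2 Standard knowledge graphs

The number of variables in $\mathcal U$ is a constant that we have not optimized. For the usual forms of evidence, both the criterion and the constant simplify.

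**Definition 4.2.** A knowledge graph is *standard* if each predicate is either fully observed or has no atom observed to be false.

**Theorem 2.** *For every vocabulary $\mathcal R$ there is an MLN $\mathcal V$ with at most $a+2$ variables per formula such that the following are equivalent for every standard knowledge graph over $\mathcal R$ and all latent atoms $X,X'$:*

- *(a) the worlds $T\cup\{X\}$ and $T\cup\{X'\}$ are isomorphic;*
- *(b) $X$ and $X'$ have the same posterior in every MLN;*
- *(c) they have the same posterior in $\mathcal V$.*

The proof is in Appendix D. The theorem recovers the automorphism criterion, now with a fixed MLN, when the query predicate is never observed.

**Corollary 3.** *Let $\mathcal K$ be standard and let $r$ have no observed atom. Then $r(\bar c)$ and $r(\bar c')$ have the same posterior in $\mathcal V$ if and only if an automorphism of $\mathcal K$ maps $\bar c$ to $\bar c'$.*

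Indeed, each world in Theorem 2(a) then has exactly one true $r$-atom. An isomorphism between them is thus a permutation that maps $\bar c$ to $\bar c'$ and preserves $T$. In a standard graph, preserving $T$ is the same as preserving all observations.

The next result, proved in Appendix A, limits how far the theorems can be simplified.

**Proposition 4.** *Let $\mathcal R$ consist of a binary predicate $\mathtt F$ and a unary predicate $\mathtt S$. Suppose an MLN has (i) only unary auxiliary predicates, or (ii) at most two variables per formula. Then some standard knowledge graph has two latent atoms with different decks and equal posteriors in this MLN.*

## 5 Conclusion

This paper determines when two missing facts have the same posterior in every MLN, and shows that one MLN is a complete test. By Corollary 3, an inference network that is exact for the single rule set $\mathcal V$ must already separate all non-automorphic query tuples. Our results concern exact equality, and the separating differences may be very small. For standard graphs with binary predicates, we do not settle whether three variables can replace four.

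## References

- N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms*, 1992.
- P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
- R. Beigel, J. Tarui. On ACC. *Comput. Complexity*, 1994.
- H. Bui, T. Huynh, S. Riedel. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- R. Fagin. Monadic generalized spectra. *Z. Math. Logik Grundlagen Math.*, 1975.
- S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *JCSS*, 1994.
- J. Grochow, J. Urisman. Geometric complexity theory and graph isomorphism. arXiv:2606.26244, 2026.
- F. Harary, E. Palmer. On similar points of a graph. *J. Math. Mech.*, 1966.
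- J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
- O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR*, 2021.
- L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.*, 1967.
- K. Markström. From the Ising and Potts models to the general graph homomorphism polynomial. arXiv:1401.6335, 2014.
- D. Nassimi, S. Sahni. Data broadcasting in SIMD computers. *IEEE Trans. Comput.*, 1981.
- M. Niepert. Markov chains on orbits of permutation groups. *UAI*, 2012.
- M. Richardson, P. Domingos. Markov logic networks. *Machine Learning*, 2006.
- S. Saluja, K. V. Subrahmanyam, M. Thakur. Descriptive complexity of #P functions. *JCSS*, 1995.
- S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 1991.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.
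- G. Van den Broeck, W. Meert, A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.
- Y. Zhang, X. Chen, Y. Yang, A. Ramamurthy, B. Li, Y. Qi, L. Song. Efficient probabilistic logic reasoning with graph neural networks. *ICLR*, 2020.

# Appendix

## A Counter Examples

We prove Proposition 4. The construction combines a parity twist in the spirit of Cai et al. (1992) with the edge switching of Fagin (1975).

Let $k\ge2$ bound the number of variables per formula. The *colour* of an entity $v$ lists the values of $\mathtt S(v)$ and of all auxiliary atoms $P(v,\dots,v)$. Let there be $q$ colours, and take $d>q^{k+1}$.

**The graphs.** Define a digraph $H$ with a root and terminals $1,\dots,d$. For each even permutation $\theta$ of the terminals, add a path $\text{root}\to v_{\theta,1}\to\dots\to v_{\theta,d}$ and arcs $v_{\theta,i}\to\theta(i)$. Automorphisms of $H$ permute these paths, and so induce exactly the even permutations of the terminals.

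For $\tau\in S_d$, form $G_\tau$ from a left and a right copy of $H$ by adding the paths
$$i_{\rm left}\to u_{i,k+1}\to\dots\to u_{i,1}\to\tau(i)_{\rm right}.$$
The terminals are the vertices of in-degree greater than one, and the right terminals are the sinks. Hence isomorphisms preserve each copy of $H$, and $G_\tau\cong G_{\tau'}$ exactly when $\tau$ and $\tau'$ have the same sign.

Let $\mathtt F$ be fully observed as $G_\tau\sqcup G_{\tau'}$, and leave $\mathtt S$ unobserved. Let $Z(\tau,\tau')$ be the total weight of the completions in which $\mathtt S$ holds at the left root of the first component. It depends only on the two signs.

**The switch.** Fix a colouring of all entities. In the first component, choose $i\ne j$ such that $u_{i,h}$ and $u_{j,h}$ have equal colours for all $h$. Given a $k$-tuple, take the least $h$ for which it contains neither $u_{i,h}$ nor $u_{j,h}$. Exchange $u_{i,g}$ and $u_{j,g}$ in the tuple for all $g<h$.

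This is an involution on $k$-tuples. The equalities, colours and arcs of a tuple under $\tau$ are those of its image under $\tau\circ(i\,j)$. Thus the number of tuples of each type is the same in both graphs.

In case (i), these numbers determine the weight of the colouring. In case (ii), the remaining auxiliary atoms can be summed out separately for each unordered pair of entities. Up to a constant, this leaves one factor per entity and one per pair, each depending only on its type. So the numbers again determine the weight.

Consequently $\sum_\tau\operatorname{sgn}(\tau)Z(\tau,\tau')=0$, and likewise for $\tau'$. Hence $Z$ is constant. For $\tau$ even and $\tau'$ odd, the $\mathtt S$-atoms at the two left roots therefore have equal posteriors. The smallest completions containing them are not isomorphic, so their decks differ. ∎

## B From Posteriors to Model Counts

Given formulae $f_1,\dots,f_h$, let $W_{\mathbf N}(\omega)$ count the interpretations $\eta$ with $(N_i(\omega,\eta))_i=\mathbf N$.

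**Lemma 5.** *Give the $f_i$ the square roots of distinct primes as weights. If $X,X'$ have equal posteriors, then $\Delta(W_{\mathbf N})=0$ for all $\mathbf N$. The same implication holds for an MLN with unit weights that depends only on the $f_i$.*

*Proof.* We have $\Delta(W)=\sum_{\mathbf N}\Delta(W_{\mathbf N})\exp(\mathbf w\cdot\mathbf N)$. The coefficients are integers, and the exponents are distinct algebraic numbers. By the Lindemann–Weierstrass theorem, their exponentials are linearly independent over $\mathbb Q$.

For unit weights, let $k$ bound the number of variables. Take $2^i$ copies of $f_i$, each padded with $ki$ new variables that occur only in tautological conjuncts. The exponents become $\sum_i(2n^k)^iN_i$. They are distinct because $N_i\le n^k$. ∎

Now let $\Phi$ be a first-order sentence with equality over $\mathcal R\cup\mathcal S$. Let $\mathbf c$ prescribe a cardinality for every predicate of $\mathcal R\cup\mathcal S$. We write $M_{\Phi,\mathbf c}(\omega)$ for the number of expansions of $\omega$ that satisfy $\Phi$ and have these cardinalities.

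**Lemma 6.** *Let $k\ge a$, let $\Phi$ use at most $k$ variable symbols and predicates of arity at most $k$, and fix $n_0$. There is a list of MLN formulae with at most $k$ variables each such that the vanishing of all $\Delta(W_{\mathbf N})$ implies:*

1. *$\Delta(M_{\Phi,\mathbf c})=0$ for all $\mathbf c$;*
2. *if $n<n_0$, then $X$ and $X'$ have the same deck.*

*Proof.* Replace equality by a new predicate $E$, and write $\forall$ as $\neg\exists\neg$. Working from the inside out, replace each subformula $\exists v\,\psi$ by a new atom $Z(\bar u)$, where $\bar u$ lists the other $k-1$ variables. Each time, introduce another new predicate $Y$ and record the constraints
$$Y(\bar u)\Rightarrow Z(\bar u),\qquad \psi\Rightarrow\big(Z(\bar u)\wedge\neg Y(\bar u)\big).$$
Also record as constraints $E(x,x)$ and the quantifier-free formula that remains of $\Phi$. Our list consists of the constraints and, for each predicate, one atom with distinct variables.

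Call an interpretation admissible if all constraints hold under all assignments, $|E|=n$, and the cardinalities are $\mathbf c$. Then $E$ is equality. Give an admissible interpretation the value $(-1)^y$, where $y$ is the total number of true $Y$-atoms, and give all others the value $0$. This value is determined by $n$ and $\mathbf N$. Its sum over $\eta$ is therefore a linear combination of the $W_{\mathbf N}$.

This sum equals $M_{\Phi,\mathbf c}$. If $\exists v\,\psi$ holds at $\bar u$, the constraints force $(Z,Y)=(1,0)$. Otherwise they allow $(0,0)$, $(1,0)$ and $(1,1)$, and the last two cancel. Summing over the $Y$-atoms first thus leaves exactly the correct interpretation of every $Z$. This proves 1.

For each world $\nu$ with fewer than $n_0$ entities, take a sentence saying that new unary predicates name the entities bijectively and that the named world is $\nu$. It needs at most $a$ variables. It has $|\mathrm{Aut}(\nu)|$ expansions on worlds isomorphic to $\nu$, and none on others. Append the lists for these finitely many sentences, using disjoint auxiliary predicates. Summing $W_{\mathbf N}$ over the coordinates of all lists but one gives a positive constant times the corresponding function for that list. So 1 holds for each sentence, which proves 2. ∎

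## C Proof of Theorem 1

**Sufficiency.** If the decks agree, then $\Delta(g)=0$ for every isomorphism-invariant $g$. Hence (a) implies (b), which implies (c) and (d).

**Necessity, from (c).** Apply Lemma 5 to the list of all conjunctions of $\mathcal R$-atoms in $n$ variables. Their counts determine the number of homomorphisms into $\omega$ from every structure with at most $n$ elements. These numbers determine an $n$-element structure up to isomorphism (Lovász, 1967). The nonzero $W_{\mathbf N}$ are thus the indicators of the isomorphism types, and (a) follows.

**Necessity, from (d).** We use the following claim, proved below.

**Claim 1.** *There is a #P function $\gamma$ on worlds, depending only on $\mathcal R$, such that $\Delta(\bar\gamma)=0$ implies that $X,X'$ have the same deck.*

Every #P function on ordered structures counts the expansions that satisfy some first-order sentence (Saluja et al., 1995). Take such a sentence for $\gamma$, regard the order as auxiliary, and add the axioms of a linear order. The resulting $\Phi$ satisfies $\sum_{\mathbf c}M_{\Phi,\mathbf c}=\bar\gamma$. Lemmas 5 and 6, with $n_0=2$, now give the unit-weight MLN $\mathcal U$. ∎

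Recall that GapP is the class of differences of #P functions. It is closed under uniform exponential-size sums and polynomial-size products (Fenner et al., 1994).

Consider predicates $P(x)$ whose input includes a prime $p$ in unary. Call $P$ *approximable* if there is a GapP function $f(x,1^b,\rho)$, with $\rho$ a uniformly random string of polynomial length, such that
$$\Pr_\rho\big[f(x,1^b,\rho)\not\equiv P(x)\pmod p\big]\le2^{-b}.$$
The next claim is the first half of Toda's argument, made uniform in $p$.

**Claim 2.** *For $g\in\mathrm{GapP}$, the predicate $g(x)\not\equiv0\pmod p$ is approximable. Approximable predicates are closed under negation, conjunction, and quantification over strings of polynomial length.*

*Proof of Claim 1.*

(i) *Encode the difference of decks by a polynomial.* An *instance* $I$ is a knowledge graph on $[n]$ together with two latent atoms. There are at most $3^mm^2<2^{4m}$ instances. Put
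$$h_z(\omega)=\prod_{e\in\omega}z_e,\qquad D_I(z)=\Delta_I(\bar h_z).$$
The coefficient of $\prod_{e\in\nu}z_e$ in $D_I$ is $|\mathrm{Aut}(\nu)|$ times the difference between the multiplicities of the type of $\nu$ in the two decks. Its absolute value is at most $n!$, and $D_I=0$ exactly when the decks agree.

Let $\mathcal P$ consist of the first $n^2$ primes above $2m$. They are polynomially bounded, and their product exceeds $n!$. A nonzero $D_I$ therefore remains nonzero modulo some $p\in\mathcal P$.

(ii) *Choose test points for all instances at once.* Fix $p\in\mathcal P$. Call a list $s=(s_1,\dots,s_{4m})$ of points of $[p]^m$ *good* if every $D_I$ that is nonzero modulo $p$ satisfies $D_I(s_i)\not\equiv0\pmod p$ for some $i$.

By the Schwartz–Zippel lemma, such a polynomial vanishes modulo $p$ at a random point with probability at most $m/p<1/2$. A union bound over the instances shows that a good list exists. Let $s^*$ be the lexicographically first one.

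The coefficients and values of $D_I$ are GapP functions. The predicate $s=s^*$, with $n$ and $p$ in unary, is thus built from the basic predicates of Claim 2 by a fixed number of connectives and quantifiers. Hence it is approximable.

(iii) *Evaluate at $s^*$ by counting.* There are $Q=p^{4m^2}$ lists, and $|D_I|\le B:=2^mn!\,p^m$ on $[p]^m$. Take the least $b$ with $2^b>QB$. Let $f(s,\rho)$, with $\rho\in\{0,1\}^\ell$, approximate $s=s^*$ with error $2^{-b}$. Let $\varepsilon(s,\rho)\in\{0,1\}$ be the residue of $f^{p-1}$ modulo $p$. Then
$$\big|\mathbb E_\rho\,\varepsilon(s,\rho)-\mathbf 1[s=s^*]\big|\le2^{-b}.\tag{1}$$

Let $A(y)=3y^2-2y^3$. If $y$ is congruent to $0$ or $1$ modulo an integer $L$, then $A(y)$ is congruent to the same value modulo $L^2$. Take the least $j$ with $p^{2^j}>2^\ell QB$. Since $j=O(\log n)$, the $j$-th iterate $A^{(j)}$ has polynomial degree and coefficients computable in polynomial time. Therefore $\hat f=A^{(j)}(f^{p-1})$ is in GapP, and $\hat f\equiv\varepsilon\pmod{p^{2^j}}$. Define
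$$\gamma_{p,i}(\omega)=\sum_{s,\rho}\hat f(s,\rho)\,h_{s_i}(\omega).$$

Suppose $\Delta_I(\bar\gamma_{p,i})=0$. Then $\sum_{s,\rho}\varepsilon(s,\rho)D_I(s_i)$ is divisible by $p^{2^j}$. Its absolute value is at most $2^\ell QB$, so it is zero. Dividing by $2^\ell$ and using (1) gives
$$|D_I(s_i^*)|\le2^{-b}QB<1,$$
and hence $D_I(s_i^*)=0$. If this holds for all $p\in\mathcal P$ and all $i$, then $D_I=0$ by (i) and (ii).

(iv) *Combine the functions.* Enumerate the polynomially many $\gamma_{p,i}$ as $\gamma_0,\gamma_1,\dots$. They are uniformly in GapP, so some polynomial $t=t(n)$ satisfies $|\Delta_I(\bar\gamma_u)|<2^t$ for all $I,u$. Put $\gamma'=\sum_u2^{tu}\gamma_u$. If $\Delta_I(\bar\gamma')=0$, successive reduction modulo $2^t$ shows that every $\Delta_I(\bar\gamma_u)$ is zero.

Finally, write $\gamma'=\gamma^+-\gamma^-$ with $\gamma^\pm$ in #P, where $\gamma^-$ counts witnesses of length $t'(n)$. Then $\gamma=\gamma'+2^{t'(n)}$ is in #P. The added constant does not change $\Delta_I$. ∎

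*Proof of Claim 2.* Use $g^{p-1}$ for the basic predicate and $1-f$ for negation. For conjunction, multiply approximations of error $2^{-b-1}$.

For $\exists y\in\{0,1\}^q\,P(x,y)$, approximate $P$ by $f$ with error $2^{-b-q-1}$. With probability at least $1-2^{-b-1}$, it is correct for all $y$ simultaneously. If $Y\subseteq\mathbb F_2^q$ and $2^{j-2}\le|Y|\le2^{j-1}$, then a random affine map $h:\mathbb F_2^q\to\mathbb F_2^j$ has exactly one zero in $Y$ with probability at least $1/8$ (Valiant & Vazirani, 1986). Draw $6(b+1)$ independent maps for each $j=2,\dots,q+2$, and use
$$1-\prod_h\Big(1-\Big(\sum_{y:\,h(y)=0}f(x,y)\Big)^{p-1}\Big).$$
Suppose $f$ is correct for all $y$. If there is no witness, this expression is $0$ modulo $p$. Otherwise it is $1$ modulo $p$, except with probability at most $(7/8)^{6(b+1)}<2^{-b-1}$. ∎

## D Proof of Theorem 2

**Sufficiency.** In a standard graph, the completions containing $X$ are the supersets of $T\cup\{X\}$ that add no atom of a fully observed predicate. An isomorphism in (a) maps them bijectively to the completions containing $X'$. Thus (a) implies (b), which implies (c).

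**Necessity.** We write $\tilde O$ to hide factors polynomial in $\log n$. Let $\bar u$ be a tuple of parameters in $[n]$ of fixed length. Call $\gamma(\nu,\bar u)$ a *local count* if it counts the strings of some length $\tilde O(n^2)$ that pass $\tilde O(n^2)$ tests, subject to two conditions:

- The length and the number of tests are computable from $n,\bar u$ in polylogarithmic time.
- One deterministic algorithm runs each test in polylogarithmic time, given $n$, $\bar u$, the number of the test, and random access to the world $\nu$ and the string.

We use two claims, proved below.

**Claim 3.** *There is a local count $\gamma$ such that, for large $n$, the numbers $\bar\gamma(\omega,\bar u)$, over all $\bar u$, determine a world $\omega$ on $[n]$ up to isomorphism.*

**Claim 4.** *For every local count $\gamma$ there is a sentence $\Phi$ with $a+2$ variables, arities at most $a+1$, and distinguished unary predicates $U_i$ with the following property. For large $n$, exactly $\bar\gamma(\omega,\bar u)$ expansions of $\omega$ satisfy $\Phi$ and have $|U_i|=u_i$ for all $i$.*

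Choose $n_0$ so that both claims apply for $n\ge n_0$. Let $\mathcal V$ be the list from Lemma 6, with the square-root weights of Lemma 5. Suppose $X\neq X'$ have equal posteriors in $\mathcal V$.

If $n<n_0$, the decks agree. Their unique smallest members are the types of $T\cup\{X\}$ and $T\cup\{X'\}$, which gives (a).

If $n\ge n_0$, sum the equations $\Delta(M_{\Phi,\mathbf c})=0$ over all $\mathbf c$ that prescribe $|U_i|=u_i$ and exactly $|T|+1$ true $\mathcal R$-atoms. Only two completions contribute, so
$$\bar\gamma(T\cup\{X\},\bar u)=\bar\gamma(T\cup\{X'\},\bar u)\quad\text{for all }\bar u.$$
Claim 3 now gives (a). ∎

*Proof of Claim 3.* Call a world *minimal* if it is lexicographically least in its isomorphism class. We will recover the minimal world $\omega^*$ isomorphic to $\omega$.

(i) *A parity test for minimality.* Let $K$ and $\kappa$ be the least numbers of the form $2\cdot3^j$ with $K\ge3n\lceil\log_2n\rceil$ and $2^\kappa\ge2m$. For large $n$ we have $2^K\ge12m(n!)^2$. For $d$ of this form, $z^d+z^{d/2}+1$ is irreducible over $\mathbb F_2$. We use it to represent $\mathbb F_{2^d}$ by bit vectors, with inner product $\langle\cdot,\cdot\rangle$.

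A seed $\rho$ consists of $\alpha,\beta\in\mathbb F_{2^K}$ and $3K$ pairs $\alpha_i,\beta_i\in\mathbb F_{2^\kappa}$. Its length is $\ell=\tilde O(n)$. Given a world $\nu$ and a seed, consider the following conditions on a string $w=(\sigma,\tau,t,y)$ of length $\tilde O(n)$.

- **(C1)** $\sigma$ and $\tau$ are tables of mutually inverse permutations of $[n]$. Also $t<m$, $\nu_t=1$ and $(\sigma\nu)_t=0$.
- **(C2)** For every $i$, $\ \sum_{e<t}\big(\nu_e+(\sigma\nu)_e\big)\langle\beta_i,\alpha_i^e\rangle=0$ in $\mathbb F_2$.
- **(C3)** $y(\alpha+\hat\sigma)=1$ in $\mathbb F_{2^K}$ and $\langle\beta,y\rangle=1$. Here $\hat\sigma$ is the table of $\sigma$, padded with zeros.

Suppose $\nu$ and $\sigma\nu$ differ before position $t$. Then $\sum_{e<t}(\nu_e+(\sigma\nu)_e)z^e$ is a nonzero polynomial of degree less than $m$. It is nonzero at $\alpha_i$ with probability at least $1/2$, so each equation in (C2) holds with probability at most $3/4$. All of them hold with probability at most $2^{-K}$.

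Hence, outside an event of probability at most $m\,n!\,2^{-K}$, conditions (C1) and (C2) select each member of $V=\{\sigma:\sigma\nu<\nu\}$ exactly once, and nothing else. This event does not involve $\alpha$ or $\beta$. Outside it, the number of solutions $w$ has parity
$$\Big\langle\beta,\sum_{\sigma\in V,\ \hat\sigma\ne\alpha}\frac1{\alpha+\hat\sigma}\Big\rangle.$$
If $\nu$ is minimal, this is $0$. Otherwise, as in the parity check of a Goppa code, $\sum_{\sigma\in V}(z+\hat\sigma)^{-1}$ has distinct simple poles. It is thus a nonzero rational function with fewer than $2n!$ zeros and poles. For every other $\alpha$, the parity is unbiased over $\beta$.

Consequently, any integer $\xi(\nu,\rho)$ with the same parity as the number of solutions satisfies
$$\Big|\mathbb E_\rho(-1)^{\xi(\nu,\rho)}-\mathbf 1[\nu\text{ is minimal}]\Big|\le(2m+2)\,n!\,2^{-K}\le\frac1{3\,n!}.\tag{2}$$

(ii) *Make the test local.* We express (C1)–(C3) as $q=O(K)$ conditions. Each says that an odd number of strings $v$ of length $O(\log n)$ pass a polylogarithmic-time test.

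- For (C1), check $\sigma(c)<n$ and $\tau(\sigma(c))=c$ separately for each $c$, and check the conditions on $t$. Accept only $v=0$. A bit of $\sigma\nu$ is obtained by at most $a$ lookups in $\tau$ and one in $\nu$. Out-of-range reads return $0$.
- For an equation in (C2), let $v$ index its summands and one additional constant term $1$. Accept when the indexed term is $1$.
- Condition (C3) consists of $K+1$ equations over $\mathbb F_2$, each with at most $K^2+1$ terms, and we treat them in the same way. Their coefficients are computable in polylogarithmic time, because $z^{3K/2}=1$ and $z^u=z^{u-K}+z^{u-K/2}$ for $K\le u<3K/2$.

Let $\xi(\nu,\rho)$ count the tuples $(w,v_1,\dots,v_q)$ that pass all $q$ tests. For fixed $w$, the count is a product of $q$ numbers, and it is odd exactly when $w$ is a solution. So (2) applies to $\xi$. Each tuple has length $\tilde O(n)$.

(iii) *Recover parities from moments.* Let $J=\ell+K$. For $j<J$ and $e<m$, define
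$$\gamma(\nu,j,e)=\nu_e\sum_\rho\xi(\nu,\rho)^j.$$
Encode $(j,e)$ by a fixed number of base-$n$ digits, and let $\gamma=0$ for other parameters. This is a local count, since a witness consists of one seed and $j=\tilde O(n)$ tuples from (ii).

For every integer $\xi\ge0$,
$$(-1)^\xi=(1-2)^\xi\equiv\sum_{j<J}(-2)^j\binom{\xi}{j}\pmod{2^J}.$$
The right side is a rational polynomial in $\xi$ of degree less than $J$. The numbers $\bar\gamma(\omega,j,e)$ therefore determine
$$\Sigma_e=\sum_{\pi,\rho}(\pi\omega)_e\,(-1)^{\xi(\pi\omega,\rho)}$$
modulo $2^J$. They determine it exactly, because $|\Sigma_e|\le n!\,2^\ell<2^{J-1}$. By (2), the number $2^{-\ell}\Sigma_e$ is within $1/3$ of $|\mathrm{Aut}(\omega)|\,\omega_e^*$. Thus $\omega_e^*=1$ if and only if $\Sigma_e>2^{\ell-1}$. ∎

*Proof of Claim 4.* We compute the local count on a parallel machine, and then describe the machine by a sentence.

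(i) *The machine.* There is one node for each $\bar x\in[n]^a$. A node has a one-bit accumulator and one-bit registers, all initially $0$. A deterministic one-tape Turing machine acts as controller. It receives $n-1$ and the parameters in binary on separate tracks, with the leading bit of $n-1$ marked.

At each step, the controller's state specifies an instruction for all nodes. With $s$ denoting its head position, the instructions are:

- store the accumulator in register $s$;
- replace the accumulator by a specified Boolean function of itself and register $s$;
- load bit $s$ of a specified coordinate $x_i$;
- load the value in $\nu$ of a specified atom $r(x_1,\dots,x_d)$;
- load the accumulator of the node obtained by flipping bit $s$ of $x_i$, or $0$ if there is no such node;
- *guess*: replace an accumulator equal to $1$ by either bit, independently at each node.

The identity function provides an idle instruction. A run accepts if node $\bar0$ ends with accumulator $1$.

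(ii) *The program.* All nodes can run a common polylogarithmic-time computation on their own data and coordinates. To do so, the controller generates a circuit for the computation and issues it gate by gate.

Let $N$ be the largest power of two not exceeding $n$. The nodes in $[N]^a$ form a hypercube. Load the atoms of $\nu$ and move them into this hypercube by clearing the top bit of one coordinate at a time. Each node receives $O(1)$ atoms. Since $N^a\ge n^2/4$, we can also assign polylogarithmically many witness bits and tests to each node. The nodes guess exactly their assigned bits and run the tests in lockstep.

For random access we use the following result of Nassimi & Sahni (1981). Suppose each node of a $P$-node hypercube holds one word and one address. Then all nodes can obtain the words at their addresses in $O(\log^2P)$ deterministic steps of word operations and exchanges between neighbours. Letting each of our nodes simulate a subcube of polylogarithmic size, we serve one round of reads in polylogarithmic time.

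Finally, collect the conjunction of all outcomes at $\bar0$. The machine has exactly $\gamma(\nu,\bar u)$ accepting runs. The controller takes polylogarithmically many steps and then idles. For large $n$, its times and head positions therefore lie in $[n]$.

(iii) *The sentence.* Require a linear order, which identifies the entities with $[n]$, and define its successor relation $\mathrm{Succ}$. Require each $U_i$ to be a proper initial segment, so that its first non-member is $u_i$. Binary digits are fixed by $\neg\mathrm{Bit}(0,s)$ and
$$\mathrm{Succ}(x,x')\Rightarrow\Big(\mathrm{Bit}(x',s)\Leftrightarrow\big(\mathrm{Bit}(x,s)\oplus\forall s'{<}s\ \mathrm{Bit}(x,s')\big)\Big).$$

Describe the controller's tableau by binary predicates of time and position. Its first row is defined from $\mathrm{Bit}$. Each later cell is determined by three cells of the previous row, which takes four variables because the variable for a neighbouring position can be reused. The tableau defines $\mathrm{Head}(t,s)$ and the instruction at time $t$. Four variables also define the following relations.

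- $\mathrm{Last}(t,t')$ says that $t'$ is the latest time before $t$ with a store instruction and the same head position as $t$.
- $\mathrm{Flip}(t,x,x')$ says that $\forall s\,\big(\mathrm{Head}(t,s)\Leftrightarrow(\mathrm{Bit}(x,s)\oplus\mathrm{Bit}(x',s))\big)$.

Let $\mathrm{Old}(\bar x,t)$ and $\mathrm{New}(\bar x,t)$ represent the accumulator before and after step $t$. Require
$$\mathrm{Old}(\bar x,t)\Leftrightarrow\exists v\,\big(\mathrm{Succ}(v,t)\wedge\mathrm{New}(\bar x,v)\big).$$
The current register, a coordinate bit, and a neighbour's accumulator are expressed respectively by
$$\exists v\,\big(\mathrm{Last}(t,v)\wedge\mathrm{New}(\bar x,v)\big),\qquad \exists v\,\big(\mathrm{Head}(t,v)\wedge\mathrm{Bit}(x_i,v)\big),$$
$$\exists v\,\big(\mathrm{Flip}(t,x_i,v)\wedge\mathrm{Old}(\bar x[i:=v],t)\big).$$
Each deterministic instruction thus defines $\mathrm{New}(\bar x,t)$ using only the $a+2$ variables $\bar x,t,v$. At a guess, require only $\mathrm{New}(\bar x,t)\Rightarrow\mathrm{Old}(\bar x,t)$. Finally, require $\mathrm{New}(\bar0,n-1)$, where the least and greatest entities are defined from the order.

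Let $\Phi$ be the conjunction of the universal closures of these requirements. For a fixed order and fixed $\bar u$, all auxiliary predicates other than $\mathrm{Old}$ and $\mathrm{New}$ are uniquely determined. The valid interpretations of these two correspond bijectively to the accepting runs on the relabelled world. Summing over the $n!$ orders gives $\bar\gamma(\omega,\bar u)$. ∎
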